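\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\uin}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{On the distance to matrices and matrix polynomials with a prescribed spectrum, in every unitarily invariant norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $q(\lambda)=(\lambda-\mu_1)\cdots(\lambda-\mu_k)$, where the $\mu_i$ are arbitrary complex numbers. We prove that every square complex matrix $T$, and every bounded operator $T$ on a complex Hilbert space, has a perturbation $\Delta$ with $q(T+\Delta)=0$ and
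\[
s_j(\Delta)\le C_k\,s_{\lceil j/C_k\rceil}(q(T))^{1/k}\qquad\text{for all } j .
\]
The constant depends on $k$ alone. One perturbation thus gives a bound in every unitarily invariant norm, and Olsen's theorem on polynomially compact operators extends to all operator ideals. For $q=\lambda^k$ both results are sharp, apart from the constant. We then consider an $n\times n$ matrix polynomial of degree $m\le k$ with nonsingular leading coefficient, and its distance to the matrix polynomials whose entire spectrum is prescribed by $q$. The $mn$ smallest singular values of the divided difference matrix of Kokabifar, Loghmani, Nazari and Karbassi bound this distance from below. When they are small, their $k$th roots bound it from above. Here the constants also depend on $m$, on the weights and on a bound for the data, but not on $n$.
\end{abstract}

\section{Introduction and preliminaries}

Let $A$ be a complex square matrix. Malyshev \cite{malyshev} expressed the spectral norm distance from $A$ to the matrices with a multiple zero eigenvalue through one singular value of a block triangular matrix. Lippert \cite{lippert} and Gracia \cite{gracia} did the same for two prescribed eigenvalues. Papathanasiou and Psarrakos \cite{papa} obtained bounds for a multiple eigenvalue of a matrix polynomial $P(\lambda)$. Kokabifar, Loghmani, Nazari and Karbassi \cite{source} treated two distinct eigenvalues by means of a block matrix of divided differences, and this was extended to $k$ eigenvalues in \cite{klpk}. Karow and Mengi \cite{km} gave singular value characterizations under additional assumptions on the optimizer.

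In \cite{source,klpk} the lower bound is a weighted singular value. The upper bound contains the pseudoinverse of a matrix built from singular vectors, so it does not tell us in advance that small singular values force a small distance. Moreover, these bounds concern the spectral norm and use only one singular value. For $k=1$ much more is known. By Mirsky's theorem \cite{mirsky}, the trailing singular values of $P(\mu)$ are the singular values of a single perturbation that lowers the rank of $P(\mu)$ optimally in every unitarily invariant norm. The role of these norms in nearness problems is discussed in \cite{np}.

In this paper we prove a substitute for Mirsky's theorem for any $k$, in the case where the entire spectrum is prescribed. Fix $\mu_1,\dots,\mu_k\in\mathbb C$, with repetitions allowed, and put $q(\lambda)=\prod_i(\lambda-\mu_i)$. The main result, Theorem \ref{main}, gives for every matrix or Hilbert space operator $T$ a perturbation $\Delta$ such that
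\begin{equation}\label{goal}
q(T+\Delta)=0,\qquad s_j(\Delta)\le C_k\,s_{\lceil j/C_k\rceil}(q(T))^{1/k}\quad(j=1,2,\dots).
\end{equation}
The constant is independent of the dimension, of $\|T\|$ and of the gaps between the $\mu_i$. The case $j=1$ is only a preliminary step. The substance of (\ref{goal}) is that one perturbation obeys all the bounds together. For instance, if $q(T)$ has small norm and low rank, then $\Delta$ has both properties.

The closest earlier results come from operator theory. Olsen \cite{olsen} proved that if $q(T)$ is compact, then $q(T+\Delta)=0$ for some compact $\Delta$. Campbell and Gellar \cite{cg} proved that, on bounded sets, $T$ is close in norm to a root of $q$ when $\|q(T)\|$ is small. Operator norm estimates for nilpotent approximation appear in \cite{as} and \cite[Chapter 2]{herrero}. The recent bound by the spectral radius \cite{nil} does not control the order of the nilpotent. Inequality (\ref{goal}) shows how the singular values of Olsen's perturbation can be made to decay. In particular, if $q(T)$ lies in the Schatten class $S_p$, then $\Delta$ can be taken in $S_{kp}$. We know of no earlier result of this kind for general $k$.

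We borrow three ideas: measuring vectors by a controllability Gramian, the inductive proof of spectrum assignment \cite{eckstein}, and the conversion of a perturbed companion matrix into perturbed coefficients \cite{vdd}. Section 2 develops a divided difference model for $T$. Section 3 constructs the perturbation and derives the bounds. Section 4 discusses sharpness and the case of two eigenvalues.

All Hilbert spaces are complex and all operators are bounded. We write $\|\cdot\|$ for the operator norm and put $s_j(E)=\inf\{\|E-R\|:\rank R<j\}$. For a matrix these are the singular values, followed by zeros. We use two standard facts. First, $s_{i+j-1}(E+E')\le s_i(E)+s_j(E')$. Second, the spectral theorem for $|E|$ gives a splitting $E=E_1+E_2$ with $\|E_1\|\le s_j(E)$ and $\rank E_2<j$. Divided differences $f[\mu_i,\dots,\mu_l]$ have their usual confluent meaning when nodes coincide.

\begin{definition}
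Let $P(\lambda)=\sum_{j=0}^mA_j\lambda^j$ be an $n\times n$ matrix polynomial with $\det A_m\ne0$. Its companion matrix $T_P$ has identity blocks on the block superdiagonal and last block row $-A_m^{-1}[A_0\ \cdots\ A_{m-1}]$. For $\gamma>0$, let $\Gamma$ be the $k\times k$ lower bidiagonal matrix with diagonal $\mu_1,\dots,\mu_k$ and subdiagonal entries $\gamma$. Put
\[
F_\gamma[P]=\sum_{j=0}^m\Gamma^j\otimes A_j .
\]
\end{definition}

The $(i,l)$ block of $F_\gamma[P]$ is $\gamma^{i-l}P[\mu_l,\dots,\mu_i]$ for $i\ge l$. So this is the matrix of \cite{klpk}, and for $k=2$ it is the matrix of \cite{source}.

\begin{definition}
Let $\mathcal S_q$ be the set of $n\times n$ matrix polynomials $Q$ of degree $m$, with nonsingular leading coefficient, such that $q(T_Q)=0$. For positive weights $\omega_0,\dots,\omega_m$ and a unitarily invariant norm $\uin{\cdot}$, put
\[
\mathcal D(P,q)=\inf\Big\{\max_j\uin{\Delta_j}/\omega_j\ :\ P(\lambda)+\sum_{j=0}^m\Delta_j\lambda^j\in\mathcal S_q\Big\}.
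\]
\end{definition}

If the $\mu_i$ are distinct, then $Q\in\mathcal S_q$ means that all eigenvalues of $Q$ are semisimple and lie among the $\mu_i$. A repeated node allows Jordan chains of the corresponding length. The multiplicities of the individual eigenvalues are not prescribed.

\section{Properties of the divided difference model}

From now on $T$ acts on a Hilbert space $H$. The letter $C$ denotes constants that depend only on $k$, and $O(t)$ means a bound $Ct$ on the norm.

\begin{definition}
Let $\M$ be the space of $H$-valued polynomials of degree less than $k$. For $\delta>0$ give it the Hilbert norm
\[
|f|_\delta^2=\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}\delta^{2(|I|-1)}\,\|f[\mu_i:i\in I]\|^2 .
\]
Let $S:\M\to\M$ be multiplication by $\lambda$ modulo $q$, and let $J:H\to\M$ be the inclusion of the constants. A \emph{lift} is an operator $X:\M\to H$ with $XJ=I$. Its \emph{residual} for $T$ is $U=TX-XS$.
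\end{definition}

We write $\|Y\|_\delta$ for the norm of an operator $Y:(\M,|\cdot|_\delta)\to H$. Clearly
\begin{equation}\label{mono}
\|Y\|_\rho\le\|Y\|_\delta\le(\rho/\delta)^{k-1}\|Y\|_\rho\quad(\delta\le\rho),\qquad |Jh|_\delta=\sqrt k\,\|h\|.
\end{equation}
The \emph{canonical lift} is $X_T(\sum_j\lambda^jf_j)=\sum_jT^jf_j$. Let $\pi f=f[\mu_1,\dots,\mu_k]$, which is the coefficient of $\lambda^{k-1}$ in $f$. Since $\lambda f=q\,\pi f+Sf$, we have
\begin{equation}\label{canon}
TX_T-X_TS=q(T)\pi,\qquad \|\pi\|_\delta\le\delta^{1-k}.
\end{equation}

\begin{lemma}\label{cluster}
Let $\delta>0$ and $0<\theta\le1/2$. There are a number $\rho\in[\delta/\theta,\ \delta\theta^{-k^2}]$ and a partition of the nodes into clusters such that $|\mu_i-\mu_l|\le\theta\rho$ within a cluster and $|\mu_i-\mu_l|\ge\rho/\theta$ between clusters.
\end{lemma}

\noindent\textbf{Proof.} One of the intervals $(\delta\theta^{-2t},\delta\theta^{-2t-2}]$, $0\le t\le k(k-1)/2$, contains none of the distances $|\mu_i-\mu_l|$. Let $a$ be its left endpoint. Since $\theta^{-2}\ge2$, the relation $|\mu_i-\mu_l|\le a$ is transitive. Take its classes as clusters and put $\rho=a/\theta$. \qed

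\medskip
Whenever this lemma is used, we divide $T$ and the nodes by $\rho$ and substitute $\rho\lambda$ for $\lambda$, so that $\rho=1$. We then work in the following \emph{cluster coordinates}. Let cluster $c$ have nodes $\mu_{c,1},\dots,\mu_{c,k_c}$. Put $\nu_c=\mu_{c,1}$ and $q_c=\prod_t(\lambda-\mu_{c,t})$. The coordinates $f[\mu_{c,1},\dots,\mu_{c,t}]$ identify $\M$ with the orthogonal sum of the spaces $\M_c=H^{k_c}$. Write $e_c$ for the projection onto $\M_c$.

The norm of this sum is equivalent to $|\cdot|_1$, with constants that depend only on $k$. Indeed, Newton's formula bounds the divided differences within a cluster. A divided difference that meets two clusters is a difference of two shorter ones, divided by a number of modulus at least $1$.

By Leibniz's rule, $S=\bigoplus_cS_c$, where $S_c$ is block lower bidiagonal with diagonal $\mu_{c,t}I$ and subdiagonal $I$. Thus $\|S_c-\nu_c\|\le2$ and $q_c(S_c)=0$. The component $J_c=e_cJ$ is the inclusion of the first coordinate.

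The next lemma is the spectrum assignment argument (compare \cite{eckstein}), with the bounds recorded.

\begin{lemma}\label{assign}
Let $A:W\to W$ and $B:\mathcal U\to W$ be Hilbert space operators. Suppose that $\|A\|,\|B\|,|\mu_i|\le M$ and that $[B\ \ AB\ \cdots\ A^{k-1}B]$ has a right inverse of norm at most $M$. Then $q(A+BG)=0$ for some $G$ whose norm is bounded in terms of $k$ and $M$.
\end{lemma}

\noindent\textbf{Proof.} All bounds in this proof depend only on $k$ and $M$. For $k=1$, solve $BG=\mu_1-A$.

Let $k>1$. Let $E$ be the spectral projection of $BB^*$ for $[\eta^2,\infty)$, and put $W_1=\ran E$, $W_2=\ker E$. Then $\|(I-E)B\|\le\eta$. There is also $B^+:W_1\to\mathcal U$ with $BB^+w=w$ and $\|B^+\|\le1/\eta$. Fix $\eta=\eta(k,M)>0$ so small that $[EB\ \ AEB\ \cdots\ A^{k-1}EB]$ has a right inverse of norm at most $2M$.

Let $A_{21},A_{22}$ be the blocks of $A$ with values in $W_2$. The identity
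\[
(I-E)A^jE=\sum_{i<j}A_{22}^iA_{21}EA^{j-1-i}E
\]
shows that $[A_{21}\ \cdots\ A_{22}^{k-2}A_{21}]$ has a right inverse of bounded norm. By induction there is $G':W_2\to W_1$, of bounded norm, with $\prod_{i<k}(A_{22}+A_{21}G'-\mu_i)=0$.

Put $L=E-G'(I-E)$ and $G=B^+(\mu_kL-LA)$. Then $L(A+BG-\mu_k)=0$. Hence $A+BG-\mu_k$ maps $W$ into $\ker L$, and $\ker L$ is invariant. The space $\ker L$ is the graph of $G'$, and $(I-E)BG=0$. So the restriction of $A+BG$ to $\ker L$ is similar to $A_{22}+A_{21}G'$. Therefore $q(A+BG)=0$. \qed

\begin{lemma}\label{compl}
Let $\M=\M_1\oplus\dots\oplus\M_p$ be an orthogonal sum with $p\le k$, and let $\K$ be a closed subspace. There are closed subspaces $W_c\subseteq\M_c$ such that $W=\bigoplus_cW_c$ is a complement of $\K$ and the projection onto $W$ along $\K$ is $O(1)$.
\end{lemma}

\noindent\textbf{Proof.} Put $\tau=1/(2p)$ and $\K_0=\K$. Given $\K_{c-1}$, let $Q_c$ be the orthogonal projection onto $\K_{c-1}^\perp$, and let $W_c$ be the spectral subspace of $e_cQ_ce_c$ for $[\tau,1]$. Every $w\in W_c$ has distance at least $\sqrt\tau\,|w|$ from $\K_{c-1}$. Thus $\K_c=\K_{c-1}+W_c$ is a closed direct sum, and its projection onto $W_c$ has norm at most $\tau^{-1/2}$.

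Suppose that $y\perp\K_p$. Then $Q_cy=y$ and $e_cy\perp W_c$, so
\[
|e_cy|^2=\langle y,Q_ce_cy\rangle\le\sqrt\tau\,|y|\,|e_cy| .
\]
Hence $|y|^2\le p\tau|y|^2$, and $y=0$. So $\K_p=\M$. Splitting off $W_p,\dots,W_1$ in turn gives the bound. \qed

\medskip
We can now correct the small part of a residual. The remaining part may be arbitrarily large, and only its rank matters.

\begin{lemma}\label{key}
Let $X$ be a lift whose residual for $T$ is $U_1+U_2$, where $\|U_1\|_\delta\le\delta$. There are operators $\Delta$ and $R$ with
\[
q(T+\Delta+R)=0,\qquad\|\Delta X\|_\delta\le C\delta,\qquad\rank R\le\rank U_2 .
\]
In particular, $\|\Delta\|=\|\Delta XJ\|\le C\delta$.
\end{lemma}

\noindent\textbf{Proof.} Use Lemma \ref{cluster}, with $\theta=\theta(k)$ to be chosen, and pass to cluster coordinates. Then $U_1=O(1)$. By (\ref{mono}) it suffices to achieve $\Delta X=O(1)$. Apply Lemma \ref{compl} to $\K=\ker X$.

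\emph{Step 1.} We tilt the summands $W_c$ one at a time, each inside its own $\M_c$. The bounds in this step do not depend on $\theta$. Suppose that it is the turn of $W_c$, and let $\Pi=O(1)$ be the projection along $\K$ onto the current complement. Then $E=e_c\Pi|_{\M_c}$ is a projection of $\M_c$ onto $W_c$. Put
\[
S'=S_c-\nu_c,\qquad A=ES'|_{W_c},\qquad B=[EJ_c\ \ \ ES'(I-E)].
\]
We have
\[
ES'^jJ_c=A^jEJ_c+\sum_{i<j}A^iES'(I-E)S'^{\,j-1-i}J_c .
\]
The matrix $[J_c\ \cdots\ S'^{\,k_c-1}J_c]$ is unit triangular with $O(1)$ entries. So Lemma \ref{assign} applies to $A$, $B$ and the nodes $\mu_{c,t}-\nu_c$. It gives $G_c,G'=O(1)$ such that
\[
N_c=\nu_c+A+EJ_cG_c+ES'(I-E)G'\quad\text{satisfies}\quad q_c(N_c)=0 .
\]
Put $\Psi_c=I+(I-E)G':W_c\to\M_c$. Then $E\Psi_c=I$. The operator $Y=S_c\Psi_c+J_cG_c-\Psi_cN_c$ is $O(1)$, because the terms in $\nu_c$ cancel, and $EY=0$. Now $(I-\Pi)Y$ has values in $\K$, and $e_c\Pi Y=0$. Therefore
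\begin{equation}\label{stage}
S\Psi_c+JG_c-\Psi_cN_c=K_c+Y_c,\qquad\ran K_c\subseteq\K,\quad e_cY_c=0,
\end{equation}
where $Y_c=\Pi Y+(J-J_c)G_c=O(1)$.

Replace $W_c$ by $\Psi_cW_c$. To see that this is allowed, let $\Phi$ be $\Psi_c$ on $W_c$ and the inclusion on the other current summands. Then $\Pi\Phi-I$ maps $W_c$ into the other summands and vanishes on them, so its square is zero. Hence the new sum is a complement of $\K$, with projection $\Phi(\Pi\Phi)^{-1}\Pi=O(1)$.

\emph{Step 2.} Let $W$ be the original complement. After all clusters have been treated, put $\Psi=\bigoplus\Psi_c$ and $N=\bigoplus N_c$. Then $q(N)=0$. The final projection, followed by the inverse of $\Psi$, is an operator $\Theta:\M\to W$ with $\Theta=O(1)$, $\Theta\Psi=I$ and $\ker\Theta=\K$. Collecting (\ref{stage}) gives
\[
S\Psi+JG-\Psi N=K+Y,
\]
where $\ran K\subseteq\K$, the operators $G,Y$ are $O(1)$, and the diagonal blocks of $Y$ vanish.

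For $c'\ne c$ we have $|\nu_{c'}-\nu_c|\ge1/\theta$, whereas $S_{c'}-\nu_{c'}$ and $N_c-\nu_c$ are $O(1)$. For small $\theta$, a Neumann series in each block therefore solves $S\Xi-\Xi N=-Y$ with $\Xi=O(\theta)$. Fix $\theta$ so that also $\|\Theta\Xi\|\le1/2$. Replace $\Psi$ by $\Psi+\Xi$ and $\Theta$ by $(I+\Theta\Xi)^{-1}\Theta$. The properties of $\Psi$ and $\Theta$ just listed persist, and now $S\Psi+JG-\Psi N=K$.

\emph{Step 3.} Put $V=X\Psi$. Since $I-\Psi\Theta$ has values in $\K$, we have $X=V\Theta$. As $X$ is onto, so is $V$. If $Vw=0$, then $\Psi w\in\K$ and $w=\Theta\Psi w=0$. Thus $V$ is invertible and $V^{-1}X=\Theta$. Moreover,
\[
TV=XS\Psi+(U_1+U_2)\Psi=VN-G+(U_1+U_2)\Psi .
\]
Take $\Delta=(G-U_1\Psi)V^{-1}$ and $R=-U_2\Psi V^{-1}$. Then $T+\Delta+R=VNV^{-1}$, and $\Delta X=(G-U_1\Psi)\Theta=O(1)$. \qed

\medskip
Applying the lemma to the canonical lift, with $U_2=0$ and $\delta=\|q(T)\|^{1/k}$, gives the case $j=1$ of (\ref{goal}).

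\begin{corollary}\label{norm}
There is $\Delta$ with $q(T+\Delta)=0$ and $\|\Delta\|\le C\|q(T)\|^{1/k}$.
\end{corollary}

\section{Construction of a perturbation and bounds for the distance}

The perturbation in Corollary \ref{norm} comes with no bound on its rank. We first control rank and norm together, beginning with a qualitative statement.

\begin{lemma}\label{qual}
Given $k,M$ and $\varepsilon>0$, there is $\eta>0$ with the following property. Suppose that $\|T\|\le M$, $|\mu_i|\le\eta$, $\|q(T)\|\le\eta$ and $\rank q(T)=s<\infty$. Then there is $Z$ with $q(T+Z)=0$, $\|Z\|\le\varepsilon$ and $\rank Z\le3k^2s$.
\end{lemma}

\noindent\textbf{Proof.} Write $o(1)$ for a bound that depends only on $k,M,\eta$ and tends to zero with $\eta$. Extend the nodes by $\mu_{k+i}=\mu_i$. Say that an operator has \emph{length} $l\ge k$ if it is block upper triangular for an orthogonal sum $H=H_1\oplus\dots\oplus H_l$, with diagonal blocks $\mu_1I,\dots,\mu_lI$ and $\sum_{i>k}\dim H_i\le s$. An operator of length $k$ is annihilated by $q$.

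The invariant subspace $\ker q(T)$ has codimension $s$. The compression $T_1$ of $T$ to its orthogonal complement has $\|q(T_1)\|\le\eta$. Apply Corollary \ref{norm} to $T_1$. On each of the two diagonal blocks, take the flag of kernels of the products $\prod_{i\le t}(\,\cdot-\mu_i)$. This shows that a perturbation of norm $o(1)$ and rank at most $s$ gives $T$ length $2k$.

Suppose that $T'=T+o(1)$ has length $l+1$, where $k\le l<2k$. We shorten it. Write $T'=D+T_0$, with $D$ the block diagonal part, and let $G_i:H_{i+1}\to H_i$ be the superdiagonal blocks. The only block of $T_0^l$ that can be nonzero is $G_1\cdots G_l$. Since $T_0=T+o(1)$ and $T^k=o(1)$, the number $t=\|T_0^l\|^{1/l}$ is $o(1)$.

Put $L_{l+1}=H_{l+1}$. For $i=l,\dots,1$, let $L_i\subseteq H_i$ be spanned by the left singular vectors of $G_i|_{L_{i+1}}$ whose singular values exceed $t$. Each $L_i$ has dimension at most $s$. Every nonzero $y\in L_i$ equals $G_iy'$ for some $y'\in L_{i+1}$ with $t\|y'\|<\|y\|$. A nonzero vector in $L_1$ would therefore contradict $\|G_1\cdots G_l\|=t^l$. So $L_1=0$.

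Delete from each $G_i$ its block from $L_{i+1}$ to $H_i\ominus L_i$. This changes $T_0$ by an operator of norm at most $t$ and rank at most $ls$. The result is strictly upper triangular for the decomposition
\[
H_i'=(H_i\ominus L_i)\oplus L_{i+1},\qquad i=1,\dots,l .
\]
Replace $D$ by the operator that equals $\mu_i$ on $H_i'$. This changes $D$ only on the spaces $L_i$, with norm at most $2\eta$ and rank at most $ls$. Since $H_1'\oplus\dots\oplus H_k'$ contains $H_1\oplus\dots\oplus H_k$, the new operator has length $l$.

After $k$ such steps the length is $k$. The total change has norm $o(1)$ and rank at most $s+2s\sum_{l=k}^{2k-1}l\le3k^2s$. \qed

\medskip
We now apply this lemma in the norm defined by a lift. This yields the correct scale and removes the dependence on $\|T\|$.

\begin{lemma}\label{lowrank}
Let $X$ be a lift whose residual for $T$ satisfies $\|U\|_\delta\le\delta$, and let $\rank q(T)=s<\infty$. There is $\Delta$ with $q(T+\Delta)=0$, $\|\Delta\|\le C\delta$ and $\rank\Delta\le3k^3s$.
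\end{lemma}

\noindent\textbf{Proof.} Pass to cluster coordinates, with a small $\theta=\theta(k)$ to be chosen. Then $U=O(\theta)$, and we must achieve $\Delta=O(1)$. The implied constants below do not depend on $\theta$.

Let $\Lambda$ be the space $H$ with the Hilbert norm $\|h\|_\Lambda=\min\{|f|:Xf=h\}$. Then $X:\M\to\Lambda$ is a contraction with an isometric right inverse $\sigma$, and $\|h\|_\Lambda\le\sqrt k\,\|h\|$.

\emph{Step 1: a perturbation that is small on $\Lambda$.} The set $\Omega=\{z:|z-\nu_c|\ge3\text{ for all }c\}$ is connected, and $\|(z-S)^{-1}\|\le1$ on it. We have
\[
(z-T)X(z-S)^{-1}\sigma=I-U(z-S)^{-1}\sigma .
\]
So, for small $\theta$ and $z\in\Omega$, the operator $z-T$ has a right inverse of norm at most $2$ on $\Lambda$. The set of $z\in\Omega$ at which $z-T$ is invertible is therefore closed. It is also open and nonempty, so it is all of $\Omega$.

Let $E_c$ be the Riesz projection of $T$ for the disc $|z-\nu_c|<3$, and put $T_c=T|_{\ran E_c}$. On $\Lambda$ we have $\|E_c\|\le6$ and $\|T_c-\nu_c\|\le18$. Multiply the identity
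\[
(z-T)^{-1}X-X(z-S)^{-1}=(z-T)^{-1}U(z-S)^{-1}
\]
by $q_c(z)$ and integrate over $|z-\nu_c|=3$. Since $q_c(S_c)=0$, this gives $q_c(T_c)=O(\theta)$ on $\Lambda$. The other factors of $q$ are invertible at $T_c$, so $\sum_c\rank q_c(T_c)=s$.

Let $0<\varepsilon\le1$. If $\theta$ is small in terms of $k$ and $\varepsilon$, then Lemma \ref{qual} applies to each $T_c-\nu_c$, with the nodes $\mu_{c,t}-\nu_c$. We obtain $Z$, commuting with all $E_c$, such that $Z=O(\varepsilon)$ on $\Lambda$ and $\rank Z\le3k^2s$. The operator $N=T+Z$ has blocks $N_c$ with $q_c(N_c)=0$ and $\|N_c-\nu_c\|\le19$.

\emph{Step 2: return to the norm of $H$.} We solve
\begin{equation}\label{sylv}
S\Xi-\Xi N+JG=\sigma Z,\qquad\Xi:\Lambda\to\M,\quad G:\Lambda\to H,
\end{equation}
separately on each $\ran E_c$. Let $\xi_t$ and $y_t$ be the coordinates of $e_c\Xi$ and $e_c\sigma Z$ there. The component of (\ref{sylv}) in $\M_c$ reads
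\[
G+\xi_1(\mu_{c,1}-N_c)=y_1,\qquad\xi_{t-1}+\xi_t(\mu_{c,t}-N_c)=y_t\quad(2\le t\le k_c).
\]
Set $\xi_{k_c}=0$ and solve backwards. The components in the other spaces $\M_{c'}$ are then solved by Neumann series, because $|\nu_{c'}-\nu_c|\ge1/\theta$. This gives $\Xi,G=O(\varepsilon)$.

Both $\Xi$ and $G$ are convergent sums of terms that end in a factor $ZN^j$. Since $q(N)=0$, they vanish on $\bigcap_{j<k}\ker(ZN^j)$. This subspace has codimension at most $k\rank Z$.

Fix $\varepsilon=\varepsilon(k)$ so that $\|X\Xi\|\le1/2$ on $\Lambda$, and then fix $\theta$. Put $V=I+X\Xi$. Applying $X$ to (\ref{sylv}) and using $XS=TX-U$ gives
\[
TV+G-U\Xi=VN .
\]
Thus $\Delta=(G-U\Xi)V^{-1}$ satisfies $T+\Delta=VNV^{-1}$. Its rank is at most $3k^3s$, and $\|\Delta h\|\le C\|h\|_\Lambda\le C\sqrt k\,\|h\|$. \qed

\medskip
The next lemma passes from a coarse scale $\delta$ to a finer scale $d$ at the cost of a low rank change. It is essential that its constant does not depend on $\delta/d$.

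\begin{lemma}\label{step}
There is an integer $C_1\ge1$, depending only on $k$, with the following property. Let $0<d\le\delta$, and let $X$ be a lift with residual $U=U_1+U_2$ for $T$, where
\[
\|U\|_\delta\le\delta,\qquad\|U_1\|_d\le d,\qquad\rank U_2\le r .
\]
Then there are an operator $T'$ and a lift $X'$, with residual $U'$ for $T'$, such that
\[
\|U'\|_d\le C_1d,\qquad\|T'-T\|\le C_1\delta,\qquad\rank(T'-T),\ \rank(U'-U)\le C_1r .
\]
\end{lemma}

\noindent\textbf{Proof.} Lemma \ref{key}, at scale $d$, gives $\Delta_1$ and $R$ with $\|\Delta_1X\|_d\le Cd$, $\rank R\le r$ and $q(T+\Delta_1+R)=0$. Telescoping the product that defines $q$ gives $\rank q(T+\Delta_1)\le kr$.

The residual of $X$ for $T+\Delta_1$ is $U+\Delta_1X$. By (\ref{mono}), it satisfies the hypothesis of Lemma \ref{lowrank} at a scale $C\delta$. So there is $\Delta_2$, of norm at most $C\delta$ and rank at most $Cr$, such that $N=T+\Delta_1+\Delta_2$ has $q(N)=0$.

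Let $H'$ consist of the vectors $h$ such that $U_2$ and $\Delta_2X$ vanish on $h,\lambda h,\dots,\lambda^{k-1}h$. Its orthogonal complement $H''$ has dimension at most $Cr$. Let $\M'$ and $\M''$ be the spaces of polynomials with coefficients in $H'$ and $H''$. They are $S$-invariant and orthogonal for $|\cdot|_d$, and $\dim\M''\le Cr$.

Give $H$ the Hilbert norm $\|h\|_\Lambda=\min\{|f|_d:Xf=h\}$. Let $\Pi$ be the projection onto $X_N\M''$ that is orthogonal in this norm, where $X_N$ is the canonical lift of $N$. Since $\|\Delta_1h\|\le Cd\|h\|_\Lambda$, we have $\|\Delta_1\Pi X\|_d\le Cd$, and hence $\|\Delta_1\Pi\|\le Cd$. Define
\[
T'=T+\Delta_2+\Delta_1\Pi=N-\Delta_1(I-\Pi),\qquad
X'=\begin{cases}X&\text{on }\M',\\ X_N&\text{on }\M''.\end{cases}
\]
Then $X'$ is a lift, and $T'-T$ has the required norm and rank. On $\M''$ we have $U'=0$, because $NX_N=X_NS$ and $(I-\Pi)X_N$ vanishes there. On $\M'$ we have $U=U_1$ and $U'=U_1+\Delta_1\Pi X$. Thus $\|U'\|_d\le Cd$ and $\rank(U'-U)\le\rank\Pi+\dim\M''\le Cr$. \qed

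\begin{theorem}\label{main}
For every $k\ge1$ there is an integer $C_k$ with the following property. For every monic polynomial $q$ of degree $k$ and every bounded operator $T$ on a complex Hilbert space, there is an operator $\Delta$ such that $q(T+\Delta)=0$ and
\[
s_j(\Delta)\le C_k\,s_{\lceil j/C_k\rceil}(q(T))^{1/k},\qquad j=1,2,\dots .
\]
\end{theorem}

\noindent\textbf{Proof.} Put $d_j=s_j(q(T))^{1/k}$. We may assume that $d_1>0$. Let $a=2C_1+1$ and $j_0=1$. Given $j_t$, put $\delta_t=d_{j_t}$, and let $j_{t+1}$ be the least $j\ge aj_t$ with $d_j\le\delta_t/2$. If there is no such $j$, put $j_{t+1}=\infty$. The sequence stops when $j_{t+1}=\infty$ or $\delta_{t+1}=0$.

For each $t$ with $j_t<\infty$ and $\delta_t>0$, we construct an operator $T_t$ and a lift whose residual $U_t$ for $T_t$ satisfies
\begin{equation}\label{inv}
\|U_t\|_{\delta_t}\le C_1\delta_t,\qquad\rank(T_t-T)\le aj_t,\qquad\rank(U_t-U_0)\le aj_t .
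\end{equation}
For $t=0$, take $T_0=T$ and the canonical lift, so that $U_0=q(T)\pi$. Then (\ref{inv}) follows from (\ref{canon}).

Suppose that (\ref{inv}) holds for $t$, that $j_{t+1}<\infty$ and that $\delta_{t+1}>0$. Split $q(T)=E_1+E_2$, with $\|E_1\|\le\delta_{t+1}^k$ and $\rank E_2<j_{t+1}$. Then
\[
U_t=E_1\pi+(E_2\pi+U_t-U_0).
\]
The first term satisfies $\|E_1\pi\|_{\delta_{t+1}}\le\delta_{t+1}$, and the second has rank at most $2j_{t+1}$. Apply Lemma \ref{step} with $\delta=C_1\delta_t$, $d=\delta_{t+1}$ and $r=2j_{t+1}$. It gives $T_{t+1}$ with $\|T_{t+1}-T_t\|\le C\delta_t$. Since $aj_t+2C_1j_{t+1}\le aj_{t+1}$, condition (\ref{inv}) holds for $t+1$.

We now define $N=T+\Delta$. There are three cases.
\begin{enumerate}
\item The sequence does not stop. Since $\delta_{t+1}\le\delta_t/2$, the $T_t$ converge to an operator $N$. By Lemma \ref{key} with $U_2=0$, each $T_t$ is within $C\delta_t$ of a root of $q$. Hence $q(N)=0$.
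\item It stops with $j_{t+1}=\infty$. Lemma \ref{key} gives a root $N$ of $q$ with $\|N-T_t\|\le C\delta_t$.
\item It stops with $\delta_{t+1}=0$. Then $\rank q(T_t)\le\rank q(T)+kaj_t\le(k+1)j_{t+1}$. Lemma \ref{lowrank} gives a root $N$ of $q$ with $\|N-T_t\|\le C\delta_t$ and $\rank(N-T_t)\le Cj_{t+1}$. Put $T_{t+1}=N$.
\end{enumerate}
In all cases there is an integer $b=b(k)$ such that $\|N-T_t\|\le C\delta_t$ and $\rank(T_t-T)\le bj_t$ whenever $T_t$ is defined. Therefore
\begin{equation}\label{sj}
s_j(\Delta)\le C\delta_t\qquad\text{if } t=0\text{ or } j>bj_t .
\end{equation}

Fix $j$ and take the largest $t$ allowed in (\ref{sj}). If $\delta_t=0$, there is nothing to prove. Otherwise $j\le bj_{t+1}$. Put $i=\lceil j/(ab)\rceil$. If $j_{t+1}=aj_t$, then $i\le j_t$, so $\delta_t\le d_i$. If $j_{t+1}>aj_t$, then $i<j_{t+1}$, and the minimality of $j_{t+1}$ gives $d_i>\delta_t/2$. Thus $s_j(\Delta)\le2Cd_i$, which proves the theorem. \qed

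\medskip
For a two-sided ideal $\mathcal I$ of compact operators on a separable Hilbert space, let $\mathcal I^{1/k}$ be the ideal of operators $Y$ with $|Y|^k\in\mathcal I$.

\begin{corollary}\label{ideals}
The perturbation of Theorem \ref{main} has the following properties.
\begin{enumerate}
\item[(a)] If $T$ is a matrix, then $\uin{\Delta}\le C_k^2\,\uin{\,|q(T)|^{1/k}}$ for every unitarily invariant norm.
\item[(b)] $\|\Delta\|_{S_{kp}}\le C_k^{1+1/(kp)}\|q(T)\|_{S_p}^{1/k}$ for $0<p\le\infty$.
\item[(c)] $\rank\Delta\le C_k\rank q(T)$.
\item[(d)] If $q(T)\in\mathcal I$, then $\Delta\in\mathcal I^{1/k}$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Proof.} The sequence $(d_{\lceil j/C_k\rceil})$ repeats each term of $(d_j)$ exactly $C_k$ times. It is a sum of $C_k$ sequences, each obtained from $(d_j)$ by inserting zeros. This gives (a), (b) and (c). For (d), recall that membership in an ideal is preserved under such repetition and under domination of singular values \cite{calkin}. \qed

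\medskip
Olsen's theorem is part (d) for the ideal of all compact operators. We now return to matrix polynomials.

\begin{theorem}\label{poly}
Let $P$ be an $n\times n$ matrix polynomial of degree $m\le k$ with $\det A_m\ne0$. Let $M$ be an upper bound for $\|A_j\|$, $\|A_m^{-1}\|$, $|\mu_i|$, $\gamma$ and $\gamma^{-1}$. Put
\[
f_j=s_{(k-m)n+j}(F_\gamma[P]).
\]
There are $c>0$ and an integer $K$, depending only on $k,m,M$, such that the following hold.
\begin{enumerate}
\item[(a)] If $P+\sum_j\Delta_j\lambda^j\in\mathcal S_q$, then $s_j([\Delta_0\ \cdots\ \Delta_m])\ge c\,f_{k(j-1)+1}$ for all $j$.
\item[(b)] If $f_1\le c$, there is such a perturbation with $\Delta_m=0$ and $s_j([\Delta_0\ \cdots\ \Delta_m])\le Kf_{\lceil j/K\rceil}^{1/k}$ for all $j$.
\end{enumerate}
Consequently, if $f_1\le c$, then for every unitarily invariant norm
\[
\frac{c\,\uin{\diag(f_1,\dots,f_n)}}{k\sum_j\omega_j}\ \le\ \mathcal D(P,q)\ \le\ \frac{K^2\,\uin{\diag(f_1,\dots,f_n)^{1/k}}}{\min_j\omega_j}.
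\]
\end{theorem}

\noindent\textbf{Proof.} Here ``bounded'' means bounded in terms of $k,m,M$. Consider $\mathc{}\Gamma\otimes I-I\otimes T_P$. Block elimination with its $k-1$ pivots $\gamma I$ reduces it to $q(T_P)\oplus I$. On the other hand, the companion pencil $\lambda I-T_P$ is unimodularly equivalent to $P(\lambda)\oplus I$ \cite[Theorem 1.1]{glr}. Substituting $\Gamma$ for $\lambda$ in this equivalence reduces the same matrix to $F_\gamma[P]\oplus I$.

In both reductions the factors and their inverses are bounded, since their blocks are fixed polynomials in the data. Hence $F_\gamma[P]$ and $q(T_P)$ have the same nullity. Both matrices are bounded, so their $t$th smallest singular values also agree up to bounded factors for $t\le mn$. That is, $f_j$ and $s_j(q(T_P))$ agree up to bounded factors.

(a) If $Q=P+\Delta\in\mathcal S_q$, the statement on nullities gives $\rank F_\gamma[Q]=(k-m)n$. Hence $f_i\le s_i(\sum_j\Gamma^j\otimes\Delta_j)$. The last matrix is $I_k\otimes[\Delta_0\ \cdots\ \Delta_m]$ times a bounded matrix, which proves (a).

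(b) Theorem \ref{main} gives $N=T_P+D$ with $q(N)=0$. Let $E=[I\ 0\ \cdots\ 0]$, and let $V$ have block rows $E,EN,\dots,EN^{m-1}$. For $D=0$ this matrix is $I$, so $\|V-I\|\le1/2$ if $f_1$ is small enough. Define $\Delta_m=0$ and
\[
[\Delta_0\ \cdots\ \Delta_{m-1}]=-\Big(\sum_{j=0}^mA_jEN^j\Big)V^{-1}.
\]
Then $\sum_j(A_j+\Delta_j)EN^j=0$. So $Q=P+\Delta$ satisfies $T_QV=VN$, and $Q\in\mathcal S_q$.

Since $\sum_jA_jET_P^j=0$, telescoping $N^j-T_P^j$ writes the sum in parentheses as $\sum_{i<m}B_iDT_P^i$ with bounded $B_i$. Hence $s_j([\Delta_0\ \cdots\ \Delta_m])$ is at most a bounded multiple of $s_{\lceil j/m\rceil}(D)$. Theorem \ref{main} now gives (b).

The bounds for $\mathcal D(P,q)$ follow from (a), (b) and the triangle inequality, by repeating terms as in Corollary \ref{ideals}. \qed

\begin{remark}
Theorem \ref{main} also applies when only a chosen part of the spectrum of a matrix $A$ is to be updated. Let $W$ be an invariant subspace of $A$. Apply the theorem to $A|_W$ and extend $\Delta$ by zero on $W^\perp$. The eigenvalues belonging to $W$ move to the prescribed nodes, and the others do not move. The bound involves only the singular values of $q(A)|_W$.
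\end{remark}

\section{Examples}

The first example shows that Theorem \ref{main} is sharp at every index, apart from the constant.

\begin{example}
Let $q=\lambda^k$ and let $T$ be Hermitian, so that $s_j(q(T))^{1/k}=s_j(T)$. Suppose that $N=T+\Delta$ satisfies $N^k=0$. Let $E_i$ be the orthogonal projection onto $\ker N^i\ominus\ker N^{i-1}$. Then $N$ is strictly upper triangular and $N-N^*=\Delta-\Delta^*$. Therefore
\[
T=-\Delta+\sum_{i=1}^{k-1}E_i(\Delta-\Delta^*)(E_{i+1}+\dots+E_k).
\]
The right side has $2k-1$ terms, each with singular values at most those of $\Delta$. So every such perturbation satisfies
\[
s_j(\Delta)\ge\frac{1}{2k-1}\,s_{(2k-1)(j-1)+1}(q(T))^{1/k}.
\]
The same identity shows that $T$ belongs to every ideal that contains $\Delta$. Letting $T$ range over the positive operators in $\mathcal I^{1/k}$, we see that for $q=\lambda^k$ no smaller ideal can replace $\mathcal I^{1/k}$ in Corollary \ref{ideals}(d).
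\end{example}

For two eigenvalues and the Frobenius norm there is an explicit perturbation with the best constant. The argument adapts the one used for the quantum Chernoff bound \cite{aud}.

\begin{example}
Let $k=2$, let $A$ be an $n\times n$ matrix, and put $B_i=A-\mu_iI$, $a=B_1^*B_1$ and $b=B_2B_2^*$. Let $E$ be the spectral projection of $b-a$ for $(0,\infty)$, and set
\[
\Delta=-B_1E-(I-E)B_2(I-E).
\]
Then $(A+\Delta-\mu_1)E=0$ and $(I-E)(A+\Delta-\mu_2)=0$, so $q(A+\Delta)=0$. The Powers--St{\o}rmer inequality $\|a^{1/2}-b^{1/2}\|_F^2\le\tr|a-b|$ \cite{ps} gives
\[
\|\Delta\|_F^2\le\tr aE+\tr b(I-E)=\tfrac12\tr(a+b-|a-b|)\le\tr a^{1/2}b^{1/2}\le\sum_js_j(q(A)).
\]
The last step holds because $a^{1/2}b^{1/2}$ and $B_1B_2$ have the same singular values.

For $A=\frac12(\mu_1+\mu_2)I$, all eigenvalues of any $\Delta$ with $q(A+\Delta)=0$ have modulus $|\mu_1-\mu_2|/2$. Hence $\|\Delta\|_F^2\ge n|\mu_1-\mu_2|^2/4=\sum_js_j(q(A))$, and the bound is attained.
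\end{example}

\section{Conclusions}

The $k$th roots of the singular values of $q(T)$ bound the singular values of a single perturbation that makes $T$ a root of $q$. The only losses are a factor and a shift of scale in the index, and both depend on $k$ alone. This gives dimension-free bounds in all unitarily invariant norms and a version of Olsen's theorem for every operator ideal. For matrix polynomials of degree $m\le k$ with nonsingular leading coefficient, it shows that the $mn$ smallest singular values of $F_\gamma[P]$, when they are small, control the distance to $\mathcal S_q$ from both sides.

These results are bounds and not exact formulas, and the constants produced by the proof grow very quickly with $k$. We do not know whether the factor in the index of (\ref{goal}) is necessary. We have also not proved an analogue in which only the number of eigenvalues to be moved is given, without a choice of invariant subspace.

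\end{document}
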